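# MINIMAX PARTITIONS OF POISSON DATA WITH SMOOTH BOUNDARIES, IN POLYNOMIAL TIME AND ANY DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider about $N$ Poisson events in $d\ge2$ dimensions. Suppose that their intensity is a bounded step function with well separated levels, and that it jumps across disjoint closed hypersurfaces of smoothness $1<\gamma\le2$. We give a penalized cost whose exact optimum, over all partitions of a grid of cells, is found in two polynomial-time steps: (1) compute a surrogate density for the cells by minimum cuts, and (2) sort the cells and apply one-dimensional dynamic programming. With parameters chosen from bounds on the signal, the optimal partition has the correct number of blocks with high probability. Its expected mislabeled volume is $O(N^{-\gamma/(\gamma+d-1)})$, the minimax rate, with no logarithmic loss. A suitable choice also attains the minimax rate for the largest boundary error. For squared error, a hold-out version attains the minimax rate knowing only an upper bound on the intensity. Partitions made of Voronoi cells cannot improve on $N^{-1/d}$.

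## 1. Introduction

A recurring task in astronomy and elsewhere is to divide a space into regions of constant density, given only the positions of events. [Jackson,Scargle,et al.(2010)] give each event its Voronoi cell and seek the best grouping of cells into blocks. If blocks need not be connected, their *intermediate density property* reduces this search to sorting and dynamic programming. The method has been applied to galaxy surveys [Way,Gazis,Scargle(2011)]. It finds the optimum of its objective, but it comes with no guarantee that the blocks are the true ones. We ask whether an exactly solvable search over all partitions can locate the true blocks as accurately as the data allow.

Let the events form a Poisson process of intensity $Nf$ on the unit torus $\mathbb T^d$, where $d\ge2$ and $0\le f\le1$. This covers a cube whenever the block boundaries avoid its faces.

**Definition:** For $1<\gamma\le2$, $L\ge1$ and $0<\Delta,m\le1$, the class $\mathcal F(\gamma,L,\Delta,m)$ consists of the following functions $f$. The values of $f$ are $c_1<\dots<c_K$. They are at least $\Delta$ apart, and each is taken on a set of volume at least $m$. The function is locally constant off a compact $C^1$ hypersurface $\Gamma$ without boundary, and differs on its two sides. Extending $\Gamma$ periodically, with unit normal $\nu$, we require for all $p,q\in\Gamma$ and $t>0$

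$$|\langle q-p,\nu(p)\rangle|\le L|q-p|^\gamma,\qquad \operatorname{vol}\{z\in\mathbb T^d:\operatorname{dist}(z,\Gamma)\le t\}\le Lt. \tag{1}$$

Every compact embedded $C^{1,\gamma-1}$ hypersurface satisfies (1) for some $L$. The number $K$ and the topology of $\Gamma$ are unknown.

Our cells are the $M=s^{-d}$ cubes of a grid of side $s$, each named by its center. For a set $E$ of cells, $a(E)$ is its volume and $n(E)$ is the number of events in it. The observed density of cell $x$ is $\hat f(x)=n(x)/(Ns^d)$. The *window* of a cell $y$ is the set of cells within distance $\rho$ of $y$. For a function $v$ on the cells, let $K(v)$ be its number of distinct values, and put

$$\Omega(v)=s^d\sum_y\Big(\max_{\text{window of }y}v-\min_{\text{window of }y}v\Big), \tag{2}$$

$$W(v)=\frac{s^d}{2}\sum_x\big(v(x)-\hat f(x)\big)^2+2\,\Omega(v)+\beta K(v). \tag{3}$$

An *optimal partition* consists of the level sets $B_1,B_2,\dots$ of a minimizer of $W$, listed by increasing value. A point is *mislabeled* if it lies in $B_k$ but $f$ does not equal $c_k$ there. The fitted intensity $\tilde f$ equals $\min\{1,n(B_k)/(Na(B_k))\}$ on $B_k$. Write

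$$\delta_1=N^{-\gamma/(\gamma+d-1)},\qquad \delta_2=(\log N/N)^{\gamma/(\gamma+d-1)}.$$

**Theorem 1:** Fix $d,\gamma,L,\Delta,m$, and let $\delta$ be $\delta_1$ or $\delta_2$. There are choices $s\asymp\delta$, $\rho\asymp\delta^{(2-\gamma)/\gamma}$ and $\beta\asymp1$, depending only on these numbers, for which an optimal partition can be computed in polynomial time. For large $N$, uniformly over $f\in\mathcal F(\gamma,L,\Delta,m)$:

(a) With probability at least $1-N^{-2}$, the optimal partition has exactly $K$ blocks.

(b) If $\delta=\delta_1$, the expected mislabeled volume and $\mathbb E\int(\tilde f-f)^2$ are both $O(\delta_1)$.

(c) If $\delta=\delta_2$, or if $\gamma=2$, then with probability at least $1-N^{-2}$ every mislabeled point lies within distance $O(\delta_2)$ of $\Gamma$.

Moreover:

(d) One polynomial-time estimator, which does not use $\gamma,L,\Delta$ or $m$, has expected integrated squared error $O(\delta_1)$ on every such class.

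Section 4 shows that the rates $\delta_1$ and $\delta_2$ cannot be improved. When $\gamma=2$ the window radius does not shrink with $N$. In that case one partition attains both rates, and it also reveals the connected blocks.

## 2. Finding the Optimal Partition in Any Dimension

The penalty $\Omega$ ties the blocks together, so sorting by $\hat f$ no longer works. Instead we sort by the surrogate density $u$, the unique minimizer of the first two terms of (3). Truncation shows that $u\ge0$. For a set $E$ of cells and a finite set $Y$ of reals, put

$$J_t(E)=2\Omega(1_E)+t\,a(E)-n(E)/N,\qquad Q(Y)=\frac{s^d}2\sum_x\operatorname{dist}(u(x),Y)^2+\beta|Y|.$$

The following lemma is standard for penalties with a coarea formula [Hochbaum(2001), Chambolle,Darbon(2009)].

**Lemma 1:** The sets $\{u>t\}$ and $\{u\ge t\}$ minimize $J_t$, and the first is the smallest minimizer. Every minimizer of $W$ rounds $u$ to a nearest element of a set $Y$ that minimizes $Q$. Conversely, rounding to such a $Y$, with ties broken upward, minimizes $W$.

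**Proof of Lemma 1:** The vector $p=s^d(\hat f-u)/2$ is a subgradient of the seminorm $\Omega$ at $u$. Hence $\langle p,v\rangle\le\Omega(v)$ for every $v$, with equality for $v=u$ and for constants. Since $\Omega(v)=\int\Omega(1_{v>t})\,dt$, equality also holds for each upper level set of $u$, and therefore for each nondecreasing function of $u$. Now

$$J_t(E)=2\big(\Omega(1_E)-\langle p,1_E\rangle\big)+s^d\sum_{x\in E}(t-u(x)),$$

$$W(v)=\text{const}+2\big(\Omega(v)-\langle p,v\rangle\big)+\frac{s^d}2\sum_x(v(x)-u(x))^2+\beta K(v).$$

The brackets involving $p$ are nonnegative. They vanish for level sets of $u$ and for upward-tie roundings of $u$, and these minimize the remaining terms. ∎

Thus the intermediate density property holds for $u$. Once the cells are sorted by $u$, the dynamic program of [Jackson,Scargle,et al.(2005)] minimizes $Q$ in $O(M^2)$ steps.

Minimizing $J_t$ is a minimum cut problem [Lawler(1973)]. For each window add two nodes $y',y''$ and an arc $y'\to y''$ of capacity $2s^d$. Add infinite arcs $x\to y'$ and $y''\to x$ for the cells $x$ of the window. The linear terms become source and sink arcs.

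To find $u$, begin with the empty set and the set of all cells. Given two nested level sets $E'\subset E''$, choose $t$ so that $J_t(E')=J_t(E'')$. This $t$ is the mean of $u$ on $E''\setminus E'$. So $\{u>t\}$ either equals $E'$, in which case $u=t$ on the difference, or lies strictly between the two sets, and we recurse. Fewer than $2M$ cuts are needed, for a total of $O(M^4)$ arithmetic operations after binning. In Theorem 1 we have $M=O(N^{2d/(d+1)})$, so the exponent is bounded independently of $d$.

The rates $\delta_1$ and $\delta_2$ are classical in image estimation [Korostelev,Tsybakov(1993), Mammen,Tsybakov(1995)]. There they are attained by local fits when the boundary is the graph of a function, or by maximizing a likelihood over a large class of sets. Efficient searches over recursive dyadic partitions reach the squared error rate up to logarithmic factors [Donoho(1999), Willett,Nowak(2007)]. Rolling-ball estimators of a set reach $(\log N/N)^{2/(d+1)}$ when no events fall outside the set [Walther(1997), Rodríguez-Casal(2007)]. For estimators that penalize the edges cut in a neighborhood graph, the known guarantees specialize here to $N^{-1/d}$, up to logarithms [Fan,Guan(2018), Hu,Green,Tibshirani(2022)]. To our knowledge, no polynomial-time optimization over all partitions was known to attain the minimax rates.

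The penalty (2) is a discrete form of the Minkowski-type perimeter of [Barchiesi,et al.(2010)] and [Chambolle,Morini,Ponsiglione(2012)]. It also arises in adversarial training [Bungert,García Trillos,Murray(2023)]. The idea that a nonvanishing perimeter penalty can leave a smooth shape in place appears in [Chan,Esedoglu(2005)]. Our contribution is the statistical analysis that follows.

## 3. Interior Ball Property

It helps to picture one event at height $h$ above a flat boundary. Moving it into the block below cuts new windows, whose centers fill a cap of volume about $\rho^{(d-1)/2}h^{(d+1)/2}$. The gain is only $1/N$. This suggests the following result, which holds for every intensity.

**The Interior Ball Property:** For $d\ge2$ and $0<\eta\le1$ there are positive constants $\varepsilon,c,C$, depending only on $d$ and $\eta$, as follows. Let $f:\mathbb T^d\to[0,1]$ be measurable, let $r\le1/4$, and take $\rho=\varepsilon r$. Let $D$ be an open ball of radius $r$, and let $x_0\in D$ be a cell at distance $H\ge Cs$ from $\partial D$. Then

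$$\Pr\Big(u(x_0)\notin[\inf\nolimits_Df-\eta,\ \sup\nolimits_Df+\eta]\Big)\le C\exp\big(-cNr^{(d-1)/2}H^{(d+1)/2}\big). \tag{4}$$

We use two lemmas. Lemma 2 constructs a kernel that averages over thin plates. Lemma 3 shows that a wrongly labeled set must grow exponentially as we move outward through concentric spheres, in the manner of De Giorgi's density estimates. A chain of balls then shows that there is no room for this growth.

Constants in $O(\cdot)$ depend only on $d$ in this section, and $\varepsilon$ is small. Everything takes place in a ball of radius less than $1/2$, so we use Euclidean coordinates.

We treat the two directions of (4) together.

* For the upper bound put $t=\sup_Df+\eta$ and $S=\{u>t\}$. Put $\mu^+=n/N$, $\mu^-=ta$, $f^+=\sup_Df$ and $f^-=t$.
* For the lower bound put $t=\inf_Df-\eta$, which we may assume positive, and $S=\{u<t\}$. Put $\mu^+=ta$, $\mu^-=n/N$, $f^+=t$ and $f^-=\inf_Df$.

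In both cases $0\le f^+=f^--\eta$ and $f^-\le2$. For every cell $x$ contained in $D$ we have $\mathbb E\mu^+(x)\le f^+s^d$ and $\mathbb E\mu^-(x)\ge f^-s^d$. By Lemma 1, $S$ minimizes

$$2\Omega(1_S)-\mu^+(S)+\mu^-(S). \tag{5}$$

We must bound $\Pr(x_0\in S)$.

Fix an origin and a thickness $h$ with $s/\varepsilon\le h\le\rho/4$. Put $\theta=\sqrt{h/\rho}$. For a unit vector $e$ define the *plate*

$$P(e,\varphi)=\{z:\rho-h\le|z|\le\rho,\ \angle(z,e)\le\varphi\}.$$

The volume $w$ of $P(e,\theta)$ is comparable to $\rho^{(d-1)/2}h^{(d+1)/2}$.

**Lemma 2:** There is a nonrandom kernel $0\le k(x,y)\le1/w$ on pairs of cells such that

$$s^d\sum_xk(x,y)=1+O(\varepsilon),\qquad s^d\sum_yk(x,y)\ge1-O(\varepsilon), \tag{6}$$

and such that $k(x,y)>0$ implies

$$|x-y|\le\rho,\qquad |y|\le\max\{|x|-\rho+2h,\ r/4\}. \tag{7}$$

**Proof of Lemma 2:** Let $\chi(y)$ increase linearly in $|y|$ from $0$ at $r/8$ to $1$ at $r/4$, and be constant elsewhere. Fix a unit vector $e_0$, write $\hat y=y/|y|$, and set

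$$w\,k(x,y)=\chi(y)\,1[x-y\in P(\hat y,\theta)]+(1-\chi(y))\,1[x-y\in P(e_0,\theta)].$$

If the second term is positive then $|y|<r/4$. If the first is positive then

$$|x|\ge\langle x,\hat y\rangle\ge|y|+(\rho-h)\cos\theta\ge|y|+\rho-2h.$$

This proves (7).

A plate with $\theta/2\le\varphi\le\theta$ has thickness $h$ and lateral radius of order $\sqrt{\rho h}\ge h$. Since $s\le\varepsilon h$, the cells centered in any translate of it have total volume $1+O(\varepsilon)$ times its own. This gives the first part of (6).

For the second part, note that $\chi(y)=\chi(x)+O(\varepsilon)$ when $|x-y|\le\rho$. So the second term of $k$ contributes at least $1-\chi(x)-O(\varepsilon)$.

It remains to treat the first term when $|x|\ge r/8$. Let $y=x-z$ with $z\in P(\hat x,\theta')$. In the triangle with vertices $0,x,y$,

$$\angle(z,y)=\angle(z,x)+\angle(x,y),\qquad \sin\angle(x,y)=\frac{|z|}{|y|}\sin\angle(z,x).$$

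Hence $\angle(z,y)\le(1+O(\varepsilon))\theta'$. For a suitable $\theta'=(1-O(\varepsilon))\theta$, every such $z$ lies in $P(\hat y,\theta)$. The plate $P(\hat x,\theta')$ has volume at least $(\theta'/\theta)^{d-1}w$. The first term therefore contributes at least $\chi(x)-O(\varepsilon)$. ∎

For a large constant $C_1$, depending only on $d$, define the errors

$$e^+(y)=\Big(\sum_xk(x,y)\mu^+(x)-f^+-C_1\varepsilon\Big)_+,\qquad e^-(y)=\Big(f^--C_1\varepsilon-\sum_xk(y,x)\mu^-(x)\Big)_+.$$

Suppose that all cells with positive weight in one of these sums are contained in $D$. By (6), the mean of the sum is at least $\varepsilon$ away from the threshold at which the error becomes positive. The sum is either nonrandom or a combination of independent Poisson counts with coefficients in $[0,1/(Nw)]$. In the latter case its variance is at most its mean divided by $Nw$. Bernstein's inequality gives, for $Nw\ge1$,

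$$\mathbb E\,e^\pm(y)\le C\exp(-cNw). \tag{8}$$

Let $G$ be the set of cells whose windows meet $S$, and let $I$ be the set of cells whose windows lie in $S$. Then $\Omega(1_S)=a(G)-a(I)$. Write $X_R$ for the cells within distance $R$ of the origin, and put

$$V(R)=a(G\cap X_{R-\rho}),\qquad U(R)=a(I\cap X_{R+\rho}),\qquad Z(R)=U(R)+V(R).$$

All three functions are nondecreasing.

**Lemma 3:** Let $\varepsilon$ be small enough in terms of $d$ and $\eta$. Suppose that $R\ge r/2$ and

$$s^d\sum_{y\in G\cap X_{R+2h-\rho}}e^+(y)+s^d\sum_{y\in I\cap X_{R+\rho}}e^-(y)\le2\varepsilon Z(R-2h). \tag{9}$$

Then $Z(R+2h)\ge(1+\varepsilon)Z(R-2h)$.

**Proof of Lemma 3:** Write $U,V,Z$ for the values at $R-2h$, and suppose the conclusion fails. Then $Z>0$, and each of $U(\cdot)$ and $V(\cdot)$ increases by at most $\varepsilon Z$ on $[R-2h,R+2h]$.

Remove $S_R=S\cap X_R$ from $S$. Every cell of $G\cap X_{R-\rho}$ leaves $G$, and only cells of $X_{R+\rho}$ can leave $I$. Since $S$ minimizes (5),

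$$2V(R)+\mu^-(S_R)\le2U(R)+\mu^+(S_R). \tag{10}$$

If $x\in S_R$ and $k(x,y)>0$, then $y\in G\cap X_{R+2h-\rho}$ by (7). Sum $s^dk(x,y)\mu^+(x)$ over these pairs in both orders, using (6) and (9). This gives

$$\mu^+(S_R)\le f^+V+O(\varepsilon Z). \tag{11}$$

If $y\in I\cap X_{R-2h+\rho}$ and $k(y,x)>0$, then $x\in S_R$, again by (7). Summing $s^dk(y,x)\mu^-(x)$ in both orders gives

$$\mu^-(S_R)\ge f^-U-O(\varepsilon Z). \tag{12}$$

The same two sums with $a$ in place of $\mu^\pm$ need only (6). They give $a(S_R)\le V+O(\varepsilon Z)$ and $a(S_R)\ge U-O(\varepsilon Z)$. Hence

$$U\le V+O(\varepsilon Z). \tag{13}$$

In particular $V\ge Z/3$. Combining (10)–(13), and using $f^-\le2$,

$$(2-f^+)V\le(2-f^-)U+O(\varepsilon Z)\le(2-f^-)V+O(\varepsilon Z).$$

Thus $\eta Z/3\le O(\varepsilon Z)$, which is false for small $\varepsilon$. ∎

**Proof of the Interior Ball Property:** Fix $\varepsilon$ as in Lemma 3. Put $\Xi=Nr^{(d-1)/2}H^{(d+1)/2}$. We may assume that $\Xi$ is large, since otherwise (4) holds by the choice of $C$.

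*A chain of balls.* Let $q$ be the center of $D$, and write $x_0=q+(r-H)e$ with $|e|=1$. Put

$$H_j=2^{j-2}H,\qquad r_j=(3-2^{-j})r/4,$$

and let $J\ge0$ be the last index with $H_J\le r/4$. For $0\le j\le J$, let $D_j$ be the closed ball with radius $r_j$ and center $q_j=q+(r-r_j-H_j)e$. Then $x_0\in D_0$, and the open ball of radius $r_j+H_j$ about $q_j$ lies in $D$.

Let $E_j$ be the event that $S$ meets $D_j$ and, if $j<J$, does not meet $D_{j+1}$. If $x_0\in S$, then some $E_j$ occurs.

Fix $j$, take $q_j$ as the origin, and put

$$R^*=r_j+H_j/2,\qquad h=\frac{H_j}{T(j+1)},$$

where $T\ge1/\varepsilon$ is a constant chosen below. Then $h\le\rho/4$. Since $H\ge Cs$, we also have $s\le\varepsilon h$, and all cells of $X_{R^*+2h}$ are contained in $D$.

*The available room.* For $j<J$ define two nonrandom sets:

* $A^+$ consists of the cells of $X_{R^*-\rho}$ farther than $r_{j+1}-\rho$ from $q_{j+1}$;
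* $A^-$ consists of the cells of $X_{R^*+\rho}$ farther than $r_{j+1}+\rho-2s\sqrt d$ from $q_{j+1}$.

For $j=J$ put $A^\pm=X_{R^*\mp\rho}$. On $E_j$,

$$G\cap X_{R^*-\rho}\subset A^+,\qquad I\cap X_{R^*+\rho}\subset A^-. \tag{14}$$

Indeed, the window of a cell excluded from $A^+$ lies in $D_{j+1}$. The window of a cell excluded from $A^-$ contains a cell of $D_{j+1}$.

Suppose $j<J$. Then $q_{j+1}=-\sigma e$, where $\sigma=2^{-j-3}r+H_j$. The cubes of either set $A^\pm$ lie inside a ball of radius $\varrho_1$ about the origin and outside a ball of radius $\varrho_2$ about $q_{j+1}$, where

$$\varrho_1+\sigma-\varrho_2=\tfrac32H_j+4s\sqrt d\le2H_j.$$

A point at distance $t$ from the origin and at angle $\varphi$ from $e$ has squared distance $(t+\sigma)^2-2t\sigma(1-\cos\varphi)$ from $q_{j+1}$. In the region just described, therefore,

$$\varrho_1\ge t\ge\varrho_1-2H_j\ge r/4,\qquad \varphi^2=O(H_j/\sigma)=O(2^jH_j/r).$$

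It follows that $a(A^\pm)=O(2^{jd}r^{(d-1)/2}H_j^{(d+1)/2})$. The same bound holds for $j=J$, because $H_J>r/8$. Consequently

$$\frac{a(A^+)+a(A^-)}{w}=O\big((2^jT(j+1)/\varepsilon)^d\big). \tag{15}$$

*Growth.* Put

$$\mathcal E=s^d\sum_{y\in A^+}e^+(y)+s^d\sum_{y\in A^-}e^-(y).$$

Suppose that $E_j$ occurs and $\mathcal E\le\varepsilon w$. Take $x\in S\cap D_j$. By (6) and $k\le1/w$, the cells $y$ with $k(x,y)>0$ have total volume at least $w/2$. So (7) gives $Z(r_j+2h)\ge w/2$.

By (14), condition (9) now holds for all $R\in[r_j+4h,R^*-2h]$. Repeated use of Lemma 3 yields

$$Z(R^*)\ge\frac w2(1+\varepsilon)^{T(j+1)/8-2}.$$

On the other hand, $Z(R^*)\le a(A^+)+a(A^-)$ by (14). If $T$ is large enough in terms of $d$ and $\varepsilon$, this contradicts (15) for every $j\ge0$. Hence $E_j$ implies $\mathcal E>\varepsilon w$.

*Summation.* By (7), every cell with positive weight in $\mathcal E$ lies in $X_{R^*+2h}$, so (8) applies. Also

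$$Nw\ge c\,\Xi\,\big(2^j/(j+1)\big)^{(d+1)/2}\ge c'\Xi(j+1).$$

Markov's inequality and (15) give $\Pr(E_j)\le C^{j+1}e^{-c\Xi(j+1)}$. Summing over $j$ proves (4). ∎

## 4. Accuracy of the Optimal Partition

Constants may now depend on $d,\gamma,L,\Delta,m$. Put $\eta=\Delta\sqrt m/32$, and take $\varepsilon$ from the interior ball property. Let

$$r_0=\min\Big\{\frac14,\ \frac{(\delta/2)^{(2-\gamma)/\gamma}}{4L^{2/\gamma}}\Big\}.$$

Choose powers of two

$$s\in[\delta/2,\delta],\qquad \rho\in[\varepsilon r_0/2,\varepsilon r_0],\qquad \beta\in[m\Delta^2/512,\ m\Delta^2/256],$$

and put $r=\rho/\varepsilon$. Since $\gamma>1$, the ratio $r/\delta$ exceeds a positive power of $N$.

**Lemma 4:** A point $x$ at distance $t\ge2\delta$ from $\Gamma$ lies in an open ball of radius $r$ that misses $\Gamma$, at depth at least $\min\{t/2,r\}$.

**Proof of Lemma 4:** If $t\ge r$, center the ball at $x$. Otherwise let $p\in\Gamma$ be nearest to $x$, so that $\nu=(x-p)/t$ is normal to $\Gamma$ at $p$. Center the ball at $p+(r+\delta)\nu$. The depth of $x$ is then $t-\delta\ge t/2$. Every point $q$ of the ball satisfies

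$$\langle q-p,\nu\rangle>\frac{|q-p|^2}{4r}+\frac\delta2\ge\Big(\frac{|q-p|^2}{4r}\Big)^{\gamma/2}\Big(\frac\delta2\Big)^{1-\gamma/2}\ge L|q-p|^\gamma.$$

By (1), $q\notin\Gamma$. ∎

**Proof of Theorem 1:** Put $\kappa=N\delta^{(\gamma+d-1)/\gamma}$, which is $1$ or $\log N$. Then $Nr^{(d-1)/2}\delta^{(d+1)/2}\asymp\kappa$, and $Nr^d$ exceeds a positive power of $N$. For a cell $x$ at distance $t\ge C\delta$ from $\Gamma$, Lemma 4 and (4) give

$$\Pr(|u(x)-f(x)|>\eta)\le C\exp\big(-c\kappa(t/\delta)^{(d+1)/2}\big)+N^{-10}. \tag{16}$$

Put $\delta^*=C\delta(\log N/\kappa)^{2/(d+1)}$ with $C$ large. Let $\mathcal G$ be the event that $|u-f|\le\eta$ at all cells farther than $\delta^*$ from $\Gamma$, and that $u\le2$ at all cells. For the second requirement apply (4) to balls centered at the cells. There are at most $N^2$ cells, so $\Pr(\mathcal G)\ge1-N^{-2}$.

*The number of blocks.* Assume that $\mathcal G$ occurs. By (1), the cells within $\delta^*$ of $\Gamma$ have total volume $o(1)$. Therefore

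$$Q(\{c_1,\dots,c_K\})\le\eta^2+\beta K<\beta(K+1).$$

So a minimizer $Y$ of $Q$ has at most $K$ elements.

Suppose that no element of $Y$ lies within $\Delta/4$ of some $c_k$. The cells with $|u-c_k|\le\eta\le\Delta/16$ have total volume at least $m/2$. Adding $c_k$ to $Y$ lowers the first term of $Q$ by at least

$$\frac m4\Big(\Big(\frac{3\Delta}{16}\Big)^2-\Big(\frac{\Delta}{16}\Big)^2\Big)=\frac{m\Delta^2}{128}>\beta,$$

a contradiction. Thus $Y$ has exactly $K$ elements, one within $\Delta/4$ of each level. By Lemma 1, every cell with $|u-f|\le\eta$ is assigned to the correct block.

This proves (a). It also proves (c), since $\delta^*=O(\delta_2)$ in both cases listed there.

*Expected error.* For a point at distance $t\ge C\delta$ from $\Gamma$, the probability of being mislabeled is at most $N^{-2}$ plus a bound of the form (16). Summing over dyadic distances and using (1), the expected mislabeled volume is at most

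$$C\delta+C\sum_{i\ge0}2^i\delta\,e^{-c2^i}+2N^{-2}=O(\delta).$$

Let $\Lambda$ be the set of points within $\delta^*+s\sqrt d$ of $\Gamma$. On $\mathcal G$, the block $B_k$ agrees with $\{f=c_k\}$ outside $\Lambda$. Its fitted value therefore differs from $c_k$ by at most a constant times the sum of three terms:

* the absolute deviation of the count in $\{f=c_k\}$ from its mean, divided by $N$;
* the count in $\Lambda$, divided by $N$;
* the volume of $\Lambda$.

This sum has mean square $O(N^{-1}+\delta^{*2})=O(\delta)$. Since $K\le1/m$ and $|\tilde f-f|\le1$, part (b) follows.

*Adaptation.* We use the standard hold-out argument. Split the events by fair coin tosses into two independent processes of intensity $N'f$, where $N'=N/2$. From the first, compute $\tilde f$ for all powers of two $s,\rho\in[N^{-2/d},1]$ and $\beta\in[N^{-1},1]$. There are $O(\log^3N)$ candidates, each with at most $N^2$ cells. For large $N$, one of them satisfies (b).

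Let $z_i$ be the events of the second process. Select the candidate $g$ that minimizes $\int g^2-(2/N')\sum_ig(z_i)$. Up to a term independent of $g$, this criterion equals $\|g-f\|_2^2-2\xi(g)$, where $\xi(g)$ is the centered version of $\sum_i(g-f)(z_i)/N'$.

Condition on the first process. By Bernstein's inequality, with probability at least $1-2e^{-\tau}$,

$$|\xi(g)|\le\tfrac14\|g-f\|_2^2+3\tau/N'.$$

Take a union bound over the candidates and integrate over $\tau$. The selected candidate has expected squared error at most three times that of the best one, plus $O(\log\log N/N)$. This proves (d). ∎

**Corollary (connected blocks):** Let $\gamma=2$, and let $N$ be large. Split the optimal blocks into connected components, and keep those containing a ball of radius $\rho$. With probability at least $1-N^{-2}$, these correspond one-to-one to the components of $\mathbb T^d\setminus\Gamma$, and agree with them outside an $O(\delta_2)$-neighborhood of $\Gamma$.

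**Proof of the Corollary:** By (1) and [Federer(1959), Theorem 4.18], $\Gamma$ has reach at least $1/(2L)$. Hence $\Lambda$ is a disjoint union of thin tubes, one around each component of $\Gamma$, and it contains no ball of radius $\rho$. What remains of each true component after removing $\Lambda$ is connected and contains such a ball.

On $\mathcal G$ these remainders are correctly labeled. The two sides of a tube have different labels. So a path within one block that enters a tube can leave it only on the same side, and cannot join two different remainders. ∎

We finish with lower bounds. Part (a) below is the classical construction of [Korostelev,Tsybakov(1993)], written for Poisson data.

**Theorem 2:** Let $\Delta\le1/2$ and $m\le1/3$, and let $L$ exceed a constant depending on $d$. For large $N$:

(a) For every estimator, the worst-case expected mislabeled volume and squared error over $\mathcal F(\gamma,L,\Delta,m)$ are at least $c\delta_1$. For some $f$ in the class, with probability at least $1/2$, the estimator mislabels a point at distance at least $c\delta_2$ from $\Gamma$.

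(b) For one fixed $f$ in the class, with probability tending to one, every labeling that is constant on Voronoi cells mislabels volume at least $cN^{-1/d}$. It also mislabels a point at distance at least $N^{-1/d}$ from $\Gamma$.

**Proof of Theorem 2:** Let $f=1$ on $\{0<z_d<\frac12+g(z_1,\dots,z_{d-1})\}$, and $f=\frac12$ elsewhere. Divide $\mathbb T^{d-1}$ into cubes of side $\ell$. On each cube, let $g$ be either zero or a rescaled copy of a fixed smooth bump, of height $\ell^\gamma$. These functions belong to the class. Switching one bump changes $f$ on a volume of order $\ell^{\gamma+d-1}$, and changes the law of the data by Kullback–Leibler divergence $O(N\ell^{\gamma+d-1})$.

Take $\ell\asymp N^{-1/(\gamma+d-1)}$. Assouad's lemma [Tsybakov(2009), Chapter 2] gives the lower bound $c\ell^\gamma\asymp\delta_1$ for both expected losses.

Next take $\ell$ to be a small multiple of $(\log N/N)^{1/(\gamma+d-1)}$, and allow exactly one bump. By Fano's inequality its location cannot be identified with worst-case probability above $1/2$. A labeling that is correct beyond distance $c\ell^\gamma$ from $\Gamma$ would identify it. This proves (a).

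For (b) take $g=0$, and put $b=N^{-1/d}$. Place order $b^{1-d}$ disjoint balls of radius $10b$ with centers on $\Gamma$. Independently, and with probability bounded below, each ball contains exactly one event, lying within $b$ of its center. The Voronoi cell of that event contains the concentric ball of radius $4b$, half of which must be mislabeled. With probability tending to one this happens for a fixed fraction of the balls. ∎

Since $\gamma/(\gamma+d-1)>1/d$, the loss caused by Voronoi cells is a power of $N$, whatever objective is used to group them.

## 5. Future Work

Theorem 1 excludes corners and junctions of three or more blocks. The interior ball property still applies away from them, but a window of one size rounds them off. Windows of varying size might treat them at the optimal rate. We have proved adaptation to unknown smoothness only for squared error, and we have not treated $\gamma>2$.

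Our running time is a large polynomial, and we have made no numerical tests. The proof uses the grid mainly through its even distribution over plates, so a set of $O(N)$ reference points may be enough. It would also be useful to carry the argument over to the sphere, and to determine in which dimensions the ordinary perimeter attains the same rates.

## REFERENCES

[Barchiesi,et al.(2010)] Barchiesi, M., Kang, S. H., Le, T. M., Morini, M. and Ponsiglione, M., A variational model for infinite perimeter segmentations based on Lipschitz level set functions, Multiscale Model. Simul., 8, 2010.

[Bungert,García Trillos,Murray(2023)] Bungert, L., García Trillos, N. and Murray, R., The geometry of adversarial training in binary classification, Information and Inference, 12, 2023.

[Chambolle,Darbon(2009)] Chambolle, A. and Darbon, J., On total variation minimization and surface evolution using parametric maximum flows, Int. J. Computer Vision, 84, 2009.

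[Chambolle,Morini,Ponsiglione(2012)] Chambolle, A., Morini, M. and Ponsiglione, M., A nonlocal mean curvature flow and its semi-implicit time-discrete approximation, SIAM J. Math. Anal., 44, 2012.

[Chan,Esedoglu(2005)] Chan, T. and Esedoglu, S., Aspects of total variation regularized $L^1$ function approximation, SIAM J. Appl. Math., 65, 2005.

[Donoho(1999)] Donoho, D., Wedgelets: nearly minimax estimation of edges, Ann. Statist., 27, 1999.

[Fan,Guan(2018)] Fan, Z. and Guan, L., Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs, Ann. Statist., 46, 2018.

[Federer(1959)] Federer, H., Curvature measures, Trans. Amer. Math. Soc., 93, 1959.

[Hochbaum(2001)] Hochbaum, D., An efficient algorithm for image segmentation, Markov random fields and related problems, J. ACM, 48, 2001.

[Hu,Green,Tibshirani(2022)] Hu, A., Green, A. and Tibshirani, R. J., The Voronoigram: minimax estimation of bounded variation functions from scattered data, arXiv:2212.14514.

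[Jackson,Scargle,et al.(2005)] Jackson, B., Scargle, J., et al., An algorithm for optimal partitioning of data on an interval, IEEE Signal Processing Letters, 12, 2005.

[Jackson,Scargle,et al.(2010)] Jackson, B., Scargle, J., et al., Optimal partitions of data in higher dimensions, Conference on Intelligent Data Understanding, 2010.

[Korostelev,Tsybakov(1993)] Korostelev, A. and Tsybakov, A., Minimax Theory of Image Reconstruction, Springer, 1993.

[Lawler(1973)] Lawler, E., Cutsets and partitions of hypergraphs, Networks, 3, 1973.

[Mammen,Tsybakov(1995)] Mammen, E. and Tsybakov, A., Asymptotical minimax recovery of sets with smooth boundaries, Ann. Statist., 23, 1995.

[Rodríguez-Casal(2007)] Rodríguez-Casal, A., Set estimation under convexity type assumptions, Ann. Inst. H. Poincaré Probab. Statist., 43, 2007.

[Tsybakov(2009)] Tsybakov, A., Introduction to Nonparametric Estimation, Springer, 2009.

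[Walther(1997)] Walther, G., Granulometric smoothing, Ann. Statist., 25, 1997.

[Way,Gazis,Scargle(2011)] Way, M., Gazis, P. and Scargle, J., Structure in the 3D galaxy distribution: I. Methods and example results, Astrophysical Journal, 727, 2011.

[Willett,Nowak(2007)] Willett, R. and Nowak, R., Multiscale Poisson intensity and density estimation, IEEE Trans. Inform. Theory, 53, 2007.
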